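# Event Variables and the Length of Proofs in Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypersequent calculus of Lerouvillois and Poggiolesi reasons about events through variables, whereas the usual axiomatisation of Dynamic Epistemic Logic (DEL) eliminates events by reduction axioms. We show that, over S5 with at least two agents, the first method can be exponentially faster. With an added rule of case analysis on event variables, the calculus derives certain validities of size polynomial in $n$ by $O(n^2)$ inferences and without cut. Every Hilbert proof of them from the reduction axioms uses at least $2^n$ instances of the axiom for knowledge. Moreover, when event models are written out in full, one such family needs proofs of size $2^{\Omega(n)}$ in every system given by finitely many valid axiom schemata, modus ponens and the necessitation rules. Each of these systems is exponentially sped up by one further schema, so Reckhow's theorem fails for them. No complexity-theoretic assumption is used.

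**Keywords:** proof complexity · dynamic epistemic logic · reduction axioms · hypersequents · Frege systems

## 1. Introduction

Dynamic Epistemic Logic describes how events change what agents know (Baltag, Moss and Solecki, 1998; van Ditmarsch, van der Hoek and Kooi, 2007). Its standard axiomatisation rests on reduction axioms, which push an event modality inwards until it disappears. The sequent calculi of Wirsing and Knapp (2023) and Liu and Sano (2026) turn these axioms into rules.

Lerouvillois and Poggiolesi (2026) take another route. Their hypersequents display one world after several sequences of events at once, and these sequences may contain variables, constrained by an event store. They advocate this design on structural grounds. We ask whether it also has a quantitative advantage: *are there validities with short dynamic derivations but only long axiomatic proofs?*

Earlier work does not settle this. The succinctness of dynamic formulas (Lutz, 2006) concerns translations, and a proof need not translate its conclusion. Hardness results (Aucher and Schwarzentruber, 2013) affect all proof systems alike. The closest results are the exponential lower bounds of Hrubeš (2007) for modal Frege systems, and the exponential separation of substitution Frege from extended Frege by Jeřábek (2009). These concern static logics such as K and S4. For S5, Jeřábek shows that the two systems are polynomially equivalent. In classical logic, all Frege systems are polynomially equivalent, which is Reckhow's theorem, and they polynomially simulate the sequent calculus (Cook and Reckhow, 1979).

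The aim of this paper is to show that DEL over S5, with at least two agents, behaves differently. Our examples say that an unobserved event changes nothing, or that two questions may be answered in either order. We prove three results.

1. The examples have cut-free derivations with $O(n^2)$ inferences, once the calculus has a rule of case analysis on event variables (Theorem 3).
2. Their proofs from the reduction axioms need $2^n$ instances of the axiom for knowledge, however long the formulas used (Theorem 4).
3. No finite set of valid axiom schemata brings the proof size of the first family below $2^{\Omega(n)}$, event models being written in full (Theorem 9 and Corollary 10).

For the lower bounds, we build from a supposedly short proof a deviant semantics that satisfies its axioms and refutes its conclusion. Deviant semantics were used by Wang and Cao (2013) to show underivability in public announcement logic. Ours depends on the proof, and is found by the cut-and-paste argument for the equality function in communication complexity (Kushilevitz and Nisan, 1997). To handle arbitrary schemata, we let formula letters detect which update has taken place. That idea comes from the study of schematic validity by Holliday, Hoshi and Icard (2013).

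*Section* 2 recalls DEL and introduces the examples. *Section* 3 describes the calculus, and *Section* 4 gives the short derivations. *Section* 5 treats the reduction axioms, and *Section* 6 arbitrary schemata. *Section* 7 discusses the limits of the results.

## 2. Dynamic Epistemic Logic

We fix a finite set of agents containing two distinct agents $a,b$. The letter $c$ ranges over all agents. A *frame* is a nonempty set with an equivalence relation $\sim_c$ for each agent. The classes of $\sim_c$ are *$c$-cells*, and members of one $c$-cell are *$c$-neighbours*.

**Definition 1 (Formulas and semantics).** Formulas are given by
$$A::=p\mid\neg A\mid A\wedge A\mid K_cA\mid[e]A,$$
with the other connectives and $\bot$ as abbreviations. An *event* $e$ is a point of an *event model* $E$, taken together with that model. An event model is a finite frame whose points $f$ carry previously constructed formulas $\mathrm{pre}(f)$.

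A *model* $N$ is a frame with a valuation. The update $N\times E$ consists of the pairs $(w,f)$ with $N,w\models\mathrm{pre}(f)$. Its relations are componentwise, and $(w,f)$ has the atoms of $w$. The static clauses are as usual, and
$$N,w\models[e]A\quad\text{iff}\quad N,w\models\mathrm{pre}(e)\ \text{ implies }\ N\times E,(w,e)\models A.$$
The *composition* $E;E'$ has the product frame, with $\mathrm{pre}(e;f)=\mathrm{pre}(e)\wedge[e]\mathrm{pre}(f)$.

For a word $\alpha=e_1\cdots e_j$ we write $[\alpha]$ for $[e_1]\cdots[e_j]$. Neighbours of words are taken componentwise. *Size* means number of symbols, with event models written out in full. We use the standard facts that updates preserve bisimilarity, and that non-bisimilar finite pointed models are separated by an epistemic formula (van Ditmarsch et al., 2007).

**Definition 2 (Axiomatisation $\mathbf{DEL}^+$).** The axioms are all instances of tautologies, the S5 axioms for each agent, and the reduction axioms:

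| Axiom | Name |
|---|---|
| $[e]p\leftrightarrow(\mathrm{pre}(e)\to p)$ | atoms |
| $[e]\neg A\leftrightarrow(\mathrm{pre}(e)\to\neg[e]A)$ | negation |
| $[e](A\wedge B)\leftrightarrow([e]A\wedge[e]B)$ | conjunction |
| $[e][f]A\leftrightarrow[e;f]A$ | composition |
| $[e]K_cA\leftrightarrow(\mathrm{pre}(e)\to\bigwedge_{e\sim_cf}K_c[f]A)$ | knowledge |

The rules are modus ponens and necessitation for every $K_c$ and every $[e]$. Proofs are sequences of formulas, so a line may be reused.

This is the usual sound and complete system, with event necessitation added.

**Definition 3 (The formulas $\Phi_{n,r}$ and $\Psi_n$).** The event model $G_i$ has two events $g_i,\bar g_i$, with preconditions $p_i,\neg p_i$. Only $b$ distinguishes them. The event model $D_r$ has $r$ events, which no agent distinguishes, with preconditions $\neg(p_i\wedge\neg p_i)$ for $1\le i\le r$. Let $d_r$ be its first event. Put
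$$\gamma=g_1\cdots g_n,\qquad C=\neg(q\wedge\neg K_bq),\qquad A_n=[\gamma]K_aC,$$
$$\Phi_{n,r}=[d_r]A_n\to A_n,\qquad \Psi_n=[g_2g_1g_3\cdots g_n]K_aC\to A_n\quad(n\ge2).$$

Thus $G_i$ tells $b$ whether $p_i$, and $D_r$ is the throw of a die that nobody sees. The formula $\Phi_{n,r}$ is valid because $N\times D_r$ is bisimilar to $N$. The formula $\Psi_n$ is valid because updates by $G_1$ and $G_2$ commute up to isomorphism.

When all relations are universal and $\gamma$ is executable, $A_n$ says that $q$ is a function of $p_1,\dots,p_n$. Such dependence statements are a known source of succinctness (Hella, Luosto, Sano and Virtema, 2014). We exploit their failure under unions.

For $h:\{0,1\}^n\to\{0,1\}$, let $M_h$ have worlds $u\in\{0,1\}^n$ and universal relations. At $u$, the atom $p_i$ has value $u_i$ for $1\le i\le n$, the atom $q$ has value $h(u)$, and other atoms are false. Given $h\ne h'$, let $U$ consist of disjoint copies of $M_h$ and $M_{h'}$, its *halves*, again with universal relations. Let $u^\circ$ be the world $1\cdots1$ of the first half.

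**Lemma 1.** *The formula $A_n$ and the antecedents of $\Phi_{n,r}$ and $\Psi_n$ hold throughout every $M_h$. On the other hand, $U,u^\circ\not\models A_n$.*

*Proof.* After the updates by $G_1,\dots,G_n$, the relation of $a$ is universal, and the $b$-cells collect the worlds with the same $u$. Starting from $M_h$, these cells are singletons, so $C$ holds everywhere. The two antecedents are equivalent to $A_n$. Starting from $U$, any $u$ with $h(u)\ne h'(u)$ gives a cell containing a $q$-world and a $\neg q$-world. Finally, $\gamma$ is executable at $u^\circ$. ∎

## 3. The calculus

We recall the part of the calculus $\mathbf{IDHS}_{\mathrm{DEL}}$ of Lerouvillois and Poggiolesi (2026) that we need.

A hypersequent consists of *world components*. Two of them share a $c$-index when they stand for $c$-neighbours. A world component $w$ contains sequents labelled by words of events and event variables. We write $w/\alpha$ for the sequent labelled $\alpha$. It describes the world $w$ after $\alpha$.

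The *event store* contains links such as $e\sim_cx$, and variables range over the events that respect these links. We write $\alpha\approx_c\beta$ if corresponding letters are equal or joined by a chain of $c$-links. A hypersequent is an axiom if an atom occurs on both sides of one of its sequents. The propositional rules are the usual ones.

The other rules are listed below, read bottom-up. A sequent is created when a rule first places a formula in it.

- **(R$[\cdot]$)** Replace $[e]A$ on the right of $w/\alpha$ by $\mathrm{pre}(e)$ on the left of $w/\alpha$ and $A$ on the right of $w/\alpha e$.
- **(L$[\cdot]$)** Remove $[e]A$ from the left of $w/\alpha$. One premise has $\mathrm{pre}(e)$ on the right of $w/\alpha$. The other has $A$ on the left of $w/\alpha e$.
- **(eRK)** Remove $K_cA$ from the right of $w/\alpha$. Open a world component $v$ sharing a $c$-index with $w$, put $A$ on the right of $v/\chi$ for a word $\chi$ of fresh variables, and store $\alpha\sim_c\chi$.
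- **(eLK$_2$)$'$** Suppose that $K_cA$ is on the left of $w/\alpha$, that $v$ shares a $c$-index with $w$, and that $\alpha\approx_c\beta=e_1\cdots e_j$. We need only the case where the empty word is the only prefix of $\beta$ labelling a sequent of $v$. For each $i\le j$, one premise has $\mathrm{pre}(e_i)$ on the right of $v/e_1\cdots e_{i-1}$. The last premise has $A$ on the left of $v/\beta$.
- **(Lat), (Rat)** Copy an atom from $w/\alpha e$ to the same side of $w/\alpha$.
- **(New), (Recall)** Given $w/\alpha e$, respectively create $w/\alpha$ if it is absent, and put $\mathrm{pre}(e)$ on its left.

Premises that place a precondition on the right are called *side premises*.

One rule must be added, because no printed rule consults the relations of an event model. To see the problem, let $e$ be the public announcement of $p$. A derivation of the validity $[e]K_ap$ would remain a derivation if $e$ were given an $a$-neighbour with precondition $\top$. The formula would then be invalid. So the printed rules cannot be complete as they stand, and we supply the missing information as follows.

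- **(Case)** If the store contains $e\sim_cx$, where $e$ is an event and $x$ a variable, take one premise for each $c$-neighbour $f$ of $e$. It is obtained by substituting $f$ for $x$ throughout, merging sequents whose labels become equal.

The rule is sound, since every admissible value of $x$ is such an $f$. It inspects one cell of one event model, as the knowledge axiom does. We call the resulting calculus $\mathbf{IDHS}^+$. It has no cut rule. We use neither completeness nor cut admissibility below.

## 4. Short derivations

The idea is to follow two histories of the same world with the same variables. The variables can then be examined one at a time, in separate branches.

**Lemma 2.** *If a literal occurs on the left of $w/\alpha$ and on the right of $w/\beta$, the hypersequent has a derivation with $O(|\alpha|+|\beta|+1)$ inferences.*

*Proof.* If the literal is negative, apply the two negation rules. Create the missing prefixes of $\alpha$ and $\beta$ by (New). Then copy both occurrences of the atom to the sequent with the empty label, by (Lat) and (Rat). ∎

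**Theorem 3.** *The formulas $\Phi_{n,r}$ and $\Psi_n$ have tree-like derivations in $\mathbf{IDHS}^+$ with $O(n^2)$ inferences. Their size is polynomial in $n$ and $r$.*

*Proof.* Both formulas have the form $[\alpha]K_aC\to[\gamma]K_aC$, where $\alpha$ and $\gamma$ begin with different events. For $\chi=x_1\cdots x_n$, let $\alpha(\chi)$ result from $\alpha$ by replacing each $g_i$ by $x_i$. We start from $[\alpha]K_aC\Rightarrow[\gamma]K_aC$ in a world component $w$ and work upwards.

(1) Apply (R$[\cdot]$) $n$ times. This puts each $p_i$ on the left of $w/g_1\cdots g_{i-1}$, and $K_aC$ on the right of $w/\gamma$.

(2) Apply (L$[\cdot]$) along $\alpha$, which puts $K_aC$ on the left of $w/\alpha$. The side premise for $g_i$ closes by Lemma 2. Here and below, a side premise for $d_r$ closes by propositional rules.

(3) Apply (eRK) to $K_aC$ at $w/\gamma$, creating $v/\chi$ and the links $g_i\sim_ax_i$. Decomposing $C$ turns $v/\chi$ into $q\Rightarrow K_bq$. Apply (eRK) again. This creates $v'/\zeta$ with $q$ on the right, where $\zeta=y_1\cdots y_n$, and the links $x_i\sim_by_i$. By (New) and (Recall), put each $\mathrm{pre}(x_i)$ on the left of $v/x_1\cdots x_{i-1}$, and each $\mathrm{pre}(y_i)$ on the left of $v'/y_1\cdots y_{i-1}$.

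(4) Since $\alpha\approx_a\alpha(\chi)$, rule (eLK$_2$)$'$ puts $C$ on the left of $v/\alpha(\chi)$. In the side premise for $x_i$, the expression $\mathrm{pre}(x_i)$ is on the left of one sequent of $v$ and on the right of one. Apply (Case) to $x_i$ alone, and close both premises by Lemma 2.

(5) Decompose $C$ on the left of $v/\alpha(\chi)$. One branch has $q$ on the right and closes by Lemma 2. The other has $K_bq$ on the left. Since $\alpha(\chi)\approx_b\alpha(\zeta)$, rule (eLK$_2$)$'$ puts $q$ on the left of $v'/\alpha(\zeta)$, and Lemma 2 applies. In the side premise for $y_i$, apply (Case) to $x_i$ and then to $y_i$. The two resulting premises close by Lemma 2.

The main branch has $O(n)$ inferences. There are $O(n)$ side derivations, each with $O(n)$ inferences. Every hypersequent contains $O(n)$ sequents, formulas and links, each of polynomial size. ∎

## 5. A lower bound for reduction axioms

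We now let one event secretly separate the halves of $U$. The only axiom that can notice this is the knowledge axiom, and each instance of it learns one bit about each half.

**Theorem 4.** *Every $\mathbf{DEL}^+$-proof of $\Phi_{n,r}$ or of $\Psi_n$ contains at least $2^n$ distinct instances of the knowledge axiom.*

*Proof.* Suppose a proof has fewer. For each instance, with left-hand side $[e]K_cB$, record the truth value of $\bigwedge_{e\sim_cf}K_c[f]B$ in $M_h$. This value does not depend on the world. There are $2^{2^n}$ functions $h$, so two distinct functions $h,h'$ have the same record. Form $U$ from them.

In a composition $E;E'$, the model $E$ can be read off any precondition. We may therefore define the *head* of $E;E'$ to be the head of $E$, a non-composite model being its own head. Call a model and its events *special* if its head is $D_r$ in the case of $\Phi_{n,r}$, or $G_2$ in the case of $\Psi_n$.

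Define a relation $\Vdash$ between worlds of $U$ and formulas. The static clauses are those of $U$, and
$$w\Vdash[e]B\quad\text{iff}\quad w\Vdash\mathrm{pre}(e)\ \text{ implies }\ U_E,(w,e)\models B.$$
Here $E$ is the model of $e$, and $U_E$ consists of the pairs $(v,f)$ with $v\Vdash\mathrm{pre}(f)$. Its relations and valuation are those of an update, except that all links between the halves are removed if $E$ is special. Note that $B$ is evaluated in the ordinary semantics.

By the form of $\mathrm{pre}(e;f)$, and because $E$ and $E;E'$ have the same head,
$$U_{E;E'}\cong U_E\times E'.\tag{1}$$
The preconditions of $D_r$ and $G_2$ are propositional. Hence, by (1) and induction, for special $E$ the model $U_E$ is the disjoint union of $M_h\times E$ and $M_{h'}\times E$. For special $e$, the relation $\Vdash$ therefore gives $\mathrm{pre}(e)$ and $[e]B$ their ordinary values in the half containing $w$.

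We claim that every line of the proof holds under $\Vdash$ at every world. Tautologies, the S5 axioms, and the axioms for atoms, negation and conjunction follow directly from the clauses. So does the knowledge axiom for non-special events. Composition follows from (1).

Consider an instance of the knowledge axiom for a special $e$, at a world $w$ with $w\Vdash\mathrm{pre}(e)$. Its left-hand side says that $\bigwedge_{e\sim_cf}K_c[f]B$ holds in the half of $w$. Its right-hand side says that this formula holds in both halves. The two agree by the choice of $h,h'$.

Modus ponens and necessitation for $K_c$ preserve the claim. If $[e]B$ is inferred from $B$, then $B$ is valid by soundness, and so holds throughout $U_E$. This proves the claim.

The antecedent of the last line begins with a special event, so it holds at $u^\circ$ by Lemma 1. The consequent $A_n$ begins with $g_1$, and $U_{G_1}=U\times G_1$. By Lemma 1 it fails at $u^\circ$, a contradiction. ∎

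The bound is nearly exact. Composing the events on each side of $\Psi_n$ and reducing from the outside gives a static validity after $2^{n+1}+2$ instances of the knowledge axiom. Since nothing else is counted, Theorem 4 also applies to sequent calculi that extend S5, with cut, by rules replacing one side of a reduction axiom by the other.

## 6. A lower bound for arbitrary schemata

Theorem 4 might suggest that a few useful laws are missing, such as $[d_1]A\leftrightarrow A$. In this section we show that no finite list of laws is enough.

**Definition 4 (Schemata).** Event terms $\mathsf t$ and schemata $S$ are given by
$$\mathsf t::=x\mid(\mathsf t;\mathsf t)\mid F_i(S_1,\dots,S_j),$$
$$S::=p\mid X\mid\mathrm{pre}(\mathsf t)\mid\neg S\mid S\wedge S\mid K_cS\mid[\mathsf t]S\mid\textstyle\bigwedge_{\mathsf t\sim_cx}S.$$
Here $X$ is a formula letter and $F$ is a frame on $\{1,\dots,j\}$. The *constructed event* $F_i(S_1,\dots,S_j)$ is the point $i$ of $F$ with the displayed preconditions. An *instance* assigns atoms to atoms, formulas to letters and events to free variables, and then writes out preconditions and conjunctions. A schema is *valid* if all its instances are.

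Two events are *alike* if they are related by a bisimulation of event models that relates only events with syntactically identical preconditions.

**Definition 5 (Frege system).** A *Frege system* has the following axioms and rules:

- all instances of tautologies and of finitely many valid schemata;
- all formulas $[e]A\leftrightarrow[f]A$ with $e,f$ alike;
- modus ponens, and necessitation for every $K_c$ and every $[e]$;
- for finitely many frames $F$, the rule inferring $[F_i(B_1,\dots,B_j)]A\leftrightarrow[F_i(B'_1,\dots,B'_j)]A$ from $B_1\leftrightarrow B'_1,\dots,B_j\leftrightarrow B'_j$.

In a proof, each instance of a schema is written together with the assignment producing it.

The axioms and rules of $\mathbf{DEL}^+$ are of this kind. The second and fourth items are included only to strengthen the lower bound.

Fix a Frege system $\mathbf H$. Let $\ell\ge2$ exceed the lengths of its schemata and the sizes of all the frames it mentions. Fix $r>\ell$, write $D=D_r$, and fix an $\mathbf H$-proof of $\Phi_{n,r}$ of size $m$. In particular $m\ge r$.

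As before, we shall let $D$ separate the halves of $U$. Since we no longer know the axioms, we shall show that a genuine event can imitate this behaviour as far as a given axiom can see. The first step is to locate $D$ inside composite events.

A *die* is an event alike to an event of $D$. The *active* events form the least class that contains the dice, is closed under likeness, and contains $e;f$ whenever it contains $e$ or $f$. All other events are *plain*.

The *factorisation* of a plain event or a die is that event itself. Any other event is alike to some $e;f$, and its factorisation is that of $e$ followed by that of $f$. The recursion ends because preconditions get shorter. We replace each factor by an alike event in a *minimal* model, that is, a connected model with no two distinct events alike. For dice this model is $D$.

**Lemma 5.**

1. *Factorisations are unique up to likeness of the factors, and alike events have the same factorisation in this sense. A composition of plain events is plain.*
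2. *Neighbours of plain events are plain. Up to likeness, the factorisations of the $c$-neighbours of $e$ are exactly the $c$-neighbours of the factorisation of $e$.*
3. *Every event of a model with fewer than $r$ points is plain.*
4. *If $e$ has size at most $m$, it has at most $m$ factors, and the product of the cardinalities of their models is at most $m$. All preconditions of these models occur within preconditions of the model of $e$.*

*Proof.* (1) A die is not alike to a composition, since its precondition contains no event. Suppose $e;f$ and $e';f'$ are alike. Their preconditions are identical and display $e$ and $e'$, so $e=e'$. The same holds for every alike pair of events in the two composite models. Hence the pairs $(f_1,f'_1)$ with $e;f_1$ alike to $e;f'_1$ form a bisimulation, and $f,f'$ are alike. The claims follow by induction.

(2) Neighbours of dice are dice, and the neighbours of a composition are the compositions of neighbours. By induction, neighbours of active events are active and have the stated factorisations. The claim for plain events follows by symmetry.

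(3) By induction, the $a$-cell of an active event carries at least $r$ distinct preconditions.

(4) The length of $\mathrm{pre}(e)$ bounds the number of factors. By (2), moving one coordinate at a time, every word through the factor models is the factorisation of some event in the model of $e$. By (1) and minimality, distinct words come from distinct events. Finally, the precondition of an event contains those of its factors. ∎

Let $z$ and $o$ be new atoms. Let $\mathit{At}$ be a finite set containing $z$ and all atoms used in the proof or in $\bot$, but not $o$. Until $o$ is introduced, models are finite and interpret $\mathit{At}$.

Take $h\ne h'$, to be chosen later, and make $z$ true exactly on the second half of $U$. A pointed model is *critical* if it is bisimilar to some point of $U$. This property is constant on connected components. Let $N^{\mathrm{sep}}$ be $N$ without the links between worlds that disagree on $z$.

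**Definition 6 (Deviant semantics).** The relation $\models^*$ has the usual static clauses. The formula $[e]A$ holds at $(N,w)$ if $\tau_e(N,w)$ is undefined or satisfies $A$ under $\models^*$, where:

- for plain $e$, the partial map $\tau_e$ is the usual pointed update, with preconditions evaluated by $\models^*$;
- for a die, $\tau_e(N,w)$ is $(N^{\mathrm{sep}},w)$ if $(N,w)$ is critical, and $(N,w)$ otherwise;
- for any other event, $\tau_e$ applies the maps of its factors in succession.

By Lemma 5(4), this is a recursion on subformulas, counting preconditions as subformulas.

**Lemma 6.**

1. *The relation $\models^*$ is invariant under bisimulation, and alike events have the same map up to bisimilarity.*
2. *The map $\tau_e$ is defined exactly where $\mathrm{pre}(e)$ holds under $\models^*$, and $\tau_{e;f}=\tau_f\circ\tau_e$ up to bisimilarity.*
3. *If $z$ is constant on the component of $w$, then $\models^*$ and $\models$ agree at $(N,w)$.*

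*Proof.* (1) Use induction on formulas. Product update respects bisimulation in both arguments. Criticality is invariant, and separation respects bisimulation because $z\in\mathit{At}$. Lemma 5(1) covers the remaining events.

(2) If $e$ or $f$ is active, the equation holds by the definition of factorisation. The claim on domains is immediate for plain events and dice. For other events it follows by induction from the form of $\mathrm{pre}(e;f)$. If $e,f$ are both plain, so are all events connected to them. The form of $\mathrm{pre}(e;f)$ then gives the usual isomorphism between the components of the two updates.

(3) Updates keep $z$ constant on the component, so no critical model is reached. Dice then act trivially, up to bisimilarity, in both semantics. The ordinary semantics also respects likeness and composition. ∎

We now construct the imitation of $D$. It looks like $D$ for $\ell-1$ steps, but one step further it can leave a trace in the updated model.

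Let $Q$ be the frame on $\{0,\dots,\ell\}$ in which $a$ links $2i$ with $2i+1$, agent $b$ links $2i+1$ with $2i+2$, and there are no other links between distinct points. Let $\widehat D$ have the product frame of $D$ and $Q$. The precondition of $(d,j)$ is $\mathrm{pre}(d)$ if $j<\ell$, and a reserved formula letter $Y$ if $j=\ell$.

**Definition 7 (Pattern of an axiom).** Let a line $B$ of the proof be the instance of a schema $S$ under an assignment $\sigma$. Take a letter $X_A$ for each formula $A$. To a free variable $x$ assign the factorisation of $\sigma(x)$, modified as follows. A die $d$ becomes the event $(d,0)$ of $\widehat D$. In the model of a plain factor, each precondition $A$ becomes $X_A$.

The *pattern* $P$ of $B$ is obtained by expanding $S$ recursively:

- an atom $p$ becomes $\sigma(p)$, and a letter $X$ becomes $X_{\sigma(X)}$;
- terms denote words: composition is concatenation, and a constructed event is a one-letter word whose preconditions have been expanded;
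- $[\mathsf t]$ becomes the corresponding string of modalities, and $\mathrm{pre}(\mathsf t)$ becomes $\neg[\mathsf t]\bot$;
- $\bigwedge_{\mathsf t\sim_cx}$ becomes a conjunction in which $x$ ranges over the $c$-neighbours of the word denoted by $\mathsf t$.

Events of $P$ outside $\widehat D$ are *ordinary*. The *parts* of $P$ are its subformula occurrences, including those in preconditions of ordinary events but excluding those in preconditions of $\widehat D$. The *collapse* $R^\flat$ of a part $R$ replaces each $X_A$ by $A$, and each event $(d,j)$ by $d$.

Each quantifier moves at most one step along $Q$, and $S$ has fewer than $\ell$ quantifiers. Thus every modality $[(d,j)]$ in $P$ has $j<\ell$, and its precondition is a tautology.

Next we list what an axiom can learn about a half. Consider a part $[(d,j)]P_0$ and a part $R$ of $P_0$. Let $\mu(R)$ list, outermost first, the collapsed models of the ordinary modalities within $P_0$ that have $R$ in their scope. The preconditions of a modality are not in its own scope. A *test* is a formula $[\beta]R^\flat$, where $\beta$ chooses one event from each model of $\mu(R)$. Patterns and tests do not depend on $h,h'$.

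**Lemma 7.**

1. *Every formula obtained from $P$ by substituting formulas for letters is valid.*
2. *The formulas $P^\flat$ and $B$ are equivalent under $\models^*$.*
3. *The whole proof has at most $m^k$ tests, where $k$ depends only on $\mathbf H$.*

*Proof.* (1) After the substitution, assign to each free variable the composition of its word. The resulting instance of $S$ is valid. It is equivalent to the substituted pattern, by the composition axiom, the equivalence of $\mathrm{pre}(e)$ with $\neg[e]\bot$, and the fact that neighbours of compositions are taken componentwise.

(2) Let *matching* be the largest relation between words and events with two properties. Related objects have the same deviant map up to bisimilarity, and every $c$-neighbour of either is related to a $c$-neighbour of the other. We show by induction on terms and schemata that, when the collapsed words of the variables match their values, terms match and schemata expand to equivalent formulas.

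Free variables match by Lemmas 5(2) and 6(1). Concatenation matches composition by Lemma 6(2). The two versions of a constructed event are plain by Lemma 5(3), and have equivalent preconditions by induction, so they match. The cases of $[\mathsf t]$ and $\mathrm{pre}(\mathsf t)$ follow from Lemma 6(2). For $\bigwedge$, use the second property of matching. The coordinate in $Q$ only repeats conjuncts, since the projection from $\widehat D$ to $D$ maps cells onto cells.

(3) Call a *block* either a constructed event or a word through the models assigned to one free variable. By Lemma 5(4), a block has at most $m$ letters. Since $\widehat D$ has $r(\ell+1)\le r^2$ points, at most $m^2$ words run through the models of a block.

By induction on $S$, each term denotes a concatenation of boundedly many blocks. Hence every conjunction has $m^{O(1)}$ conjuncts, and $P$ has $m^{O(1)}$ parts. Moreover, each part lies in the scope of modalities from boundedly many blocks, so there are $m^{O(1)}$ choices of $\beta$. All these bounds depend only on $S$, and the proof has at most $m$ lines. ∎

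**Lemma 8.** *Suppose each test holds throughout $M_h$ if and only if it holds throughout $M_{h'}$. Then every instance of a schema in the proof holds under $\models^*$ at every finite pointed model.*

*Proof.* Let $P$ be the pattern of the instance. We evaluate it with genuine updates, on finite models that also interpret $o$.

Call $(N,w)$ *marked* if some cell in the component of $w$ contains only $o$-worlds. Let $\pi(N,w)$ be $(N^{\mathrm{sep}},w)$ if $(N,w)$ is marked, and $(N,w)$ otherwise, with $o$ forgotten in both cases. Interpret the letters by
$$N,w\models X_A\quad\text{iff}\quad\pi(N,w)\models^*A,$$
$$N,w\models Y\quad\text{iff}\quad o\text{ holds at }w\text{, or }\pi(N,w)\text{ is not critical}.$$

These conditions are invariant under bisimulation. Evaluating $P$ at a given finite model involves only models whose cardinality has a bound independent of the interpretation. There are finitely many such models up to isomorphism. On them, each of the conditions is therefore expressed by an epistemic formula. By Lemma 7(1),
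$$P\text{ holds at every finite pointed model.}\tag{2}$$

Let $T_0$ be a two-world model with universal relations, in which $o$ holds at exactly one world. Let $T_1$ be the product of $T_0$ with $Q$, without the $\neg o$-world in position $\ell$. Then $T_1$ is connected, and its remaining world in position $\ell$ is alone in its $a$-cell or its $b$-cell.

Write $N\otimes T_i$ for the product with componentwise relations, taking $\mathit{At}$ from $N$ and $o$ from $T_i$. No point of $N\otimes T_0$ is marked, and every point of $N\otimes T_1$ is. Up to bisimilarity, $\pi$ thus sends a point $(w,t)$ to $(N,w)$ in the first case, and to $(N^{\mathrm{sep}},w)$ in the second.

*Marked models.* Fix a part $[(d,j)]P_0$. For a list $\mu$ of event models, update the two halves of $U$ separately along $\mu$. Let $U^\mu$ be the union of the results, with $(u,\beta)\sim_c(u',\beta')$ if and only if $\beta\sim_c\beta'$. Then $(U^\mu)^{\mathrm{sep}}$ is the disjoint union of the updated halves. We claim that, for every part $R$ of $P_0$ and $\mu=\mu(R)$,
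$$U^\mu\otimes T_1,(s,t)\models R\quad\text{iff}\quad(U^\mu)^{\mathrm{sep}},s\models R^\flat.\tag{3}$$
We use induction on $R$. Atoms and Boolean connectives are immediate.

- Case $R=X_A$. This follows from the interpretation of $X_A$ and Lemma 6(3).
- Case $R=K_cR'$. Let $s=(u,\beta)$. By induction, the left-hand side says that $[\beta']R'^\flat$ holds throughout both halves, for all $\beta'\sim_c\beta$. The right-hand side says the same of the half containing $u$. These formulas are tests and do not contain $z$, so the two sides agree.
- Case $R=[e]R'$, with $e$ in an ordinary model $E$. By induction for the preconditions, updating $U^\mu\otimes T_1$ by $E$ gives $U^{\mu E^\flat}\otimes T_1$, and $e$ is executable on one side exactly when it is on the other. Apply the inductive hypothesis to $R'$.
- Case $R=[(d',j')]R'$. No point of $(U^\mu)^{\mathrm{sep}}$ is critical, so $Y$ holds everywhere. All preconditions of $\widehat D$ are then true, and the update yields a bisimilar pointed model. So does the update by $d'$ on the right-hand side. Apply the inductive hypothesis to $R'$.

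*Unmarked models.* We now claim that, for every part $R$ of $P$ and every finite $N$,
$$N\otimes T_0,(w,t)\models R\quad\text{iff}\quad N,w\models^*R^\flat.\tag{4}$$
Again we use induction. Atoms, letters, Boolean connectives and $K_c$ are immediate.

An ordinary event collapses to a plain one, by Lemma 5(2) and (3). By induction for its preconditions, it takes $N\otimes T_0$ to $N'\otimes T_0$, where $N'$ is the deviant update of $N$. The inductive hypothesis then applies.

It remains to treat $R=[(d,j)]P_0$. Since $j<\ell$, the event is executable. We may assume that $N$ is connected. If it is not critical, then $Y$ holds everywhere, both updates are trivial up to bisimilarity, and the inductive hypothesis applies.

If $(N,w)$ is bisimilar to $(U,u)$, then $Y$ is equivalent to $o$ on $N\otimes T_0$. The updated pointed model is therefore bisimilar to $U\otimes T_1$ at $(u,(t,j))$. By (3) with the empty list, $P_0$ holds there if and only if $U^{\mathrm{sep}},u\models P_0^\flat$. By Lemma 6 and the clause for dice, this is equivalent to $N,w\models^*[d]P_0^\flat$. This proves (4).

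By (2) and (4), $P^\flat$ holds everywhere under $\models^*$. Lemma 7(2) completes the proof. ∎

**Theorem 9.** *For every Frege system $\mathbf H$ there is a constant $k$ such that, for all $r>k$ and $n\ge1$, every $\mathbf H$-proof of $\Phi_{n,r}$ has size at least $2^{n/k}$.*

*Proof.* Take $k\ge\ell$ as in Lemma 7(3), and suppose that a proof has size $m$ with $m^k<2^n$. There are fewer than $2^n$ tests, so some $h\ne h'$ satisfy the hypothesis of Lemma 8.

Every line of the proof then holds under $\models^*$ at every finite pointed model. For instances of schemata this is Lemma 8, and for alike events it is Lemma 6(1). Tautologies and modus ponens are immediate. Both necessitation rules preserve the property, since each $\tau_e$ takes finite models to finite models. So does replacement of preconditions, because the events concerned are plain by Lemma 5(3).

However, $(U,u^\circ)$ is critical. By Lemmas 1 and 6(3), we have $U,u^\circ\models^*[d_r]A_n$. The events $g_i$ are plain and have propositional preconditions, so $A_n$ has its ordinary value at $(U,u^\circ)$. By Lemma 1 it is false. Thus the last line fails, a contradiction. ∎

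**Corollary 10.** *The formulas $\Phi_{n,n}$ have polynomial-size cut-free derivations in $\mathbf{IDHS}^+$, and need size $2^{\Omega(n)}$ in every Frege system.*

*Proof.* Combine Theorems 3 and 9. ∎

**Corollary 11.** *Every Frege system $\mathbf H$ has an extension by one valid schema in which certain formulas have proofs of size polynomial in $n$, although they need size $2^{\Omega(n)}$ in $\mathbf H$. In particular, no Frege system polynomially simulates all the others.*

*Proof.* Fix $r=k+1$ and add the schema $[d_r]X\to X$, writing $d_r$ as a constructed event. Every $\Phi_{n,r}$ is an instance of it. ∎

## 7. Conclusions

Dynamic hypersequents can compare two histories under shared event variables. With case analysis on those variables, this gives an exponential saving over the reduction axioms and over every Frege system of Definition 5, without any use of cut. The comparison does not always favour the calculus. On propositional formulas it is the ordinary tree-like cut-free calculus, which Frege systems outperform exponentially (Statman, 1978).

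Two restrictions of Theorem 9 leave questions open. First, it measures composite event models at their full size. Theorem 4 is independent of this convention, but we have not extended Theorem 9 to abbreviated compositions. Second, it allows replacement of equivalent preconditions only for finitely many frames. If replacement is allowed for all frames, then $d_r$ can be turned into an event alike to $d_1$, and the schema $[d_1]X\to X$ gives short proofs of every $\Phi_{n,r}$. We do not know whether a system with this unrestricted rule can polynomially simulate $\mathbf{IDHS}^+$.
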